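# The size of the discontinuity set in discrete-time stabilization on manifolds, with an application to MPC on SO(3)

Claude

*Autonomous unpublished manuscript*

**Abstract.** The topology of a compact state manifold can force a globally stabilizing discrete-time control law to be discontinuous. We determine the least possible dimension of its set of discontinuities. Consider a $C^1$ system on a closed connected $n$-manifold, with a compact convex input set, whose unforced map is a homotopy equivalence and whose input matrix has constant rank $r\ge1$. Every uniformly globally stabilizing law is discontinuous on a set of positive $(n-r)$-dimensional Hausdorff measure. If the system is asymptotically controllable, some such law is continuous outside a compact set of dimension $n-r$.

Model predictive control (MPC) obeys a second bound. Suppose that it is globally feasible and that its only state constraint is a terminal set which the local law maps into its interior. Then its discontinuity set has positive $(n-j)$-dimensional measure whenever $1\le j\le n$ and the $j$-th homotopy group is nontrivial. For three-axis rate control on $\mathrm{SO}(3)$, one point of discontinuity suffices for stabilization, while every such MPC law is discontinuous on a set of positive area.

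## 1. Introduction

A continuous-time system on a closed manifold cannot be globally stabilized by continuous feedback [1,2]. Kalabić, Gupta, Di Cairano, Bloch and Kolmanovsky [3] gave a discrete-time counterpart, for unforced dynamics homotopic to the identity and Euler characteristic different from 1. They also designed a globally stabilizing MPC law and concluded that it is discontinuous. Their argument produces one point of discontinuity. Their attitude controller, on the other hand, is reported to jump at every rotation by 180 degrees, and these rotations form a surface in $\mathrm{SO}(3)$. This raises the question of how much discontinuity is due to the stabilization problem and how much is due to MPC.

Asymptotic controllability is known to yield discontinuous stabilizing feedback, in continuous time [4,5] and in discrete time [6,7]. The general constructions known to us either give no information about the discontinuity set or switch across hypersurfaces, as patchy feedbacks do [8]. In the other direction, necessary conditions of Brockett's type have recently been extended to laws that are discontinuous on the target [9]. Closest to our question, Baryshnikov and Shapiro [10] and Baryshnikov [11] bound from below the topological complexity of a cut whose complement is contracted by a continuous-time feedback. In discrete time, trajectories may land on the discontinuity set or step over it, so its complement need not contract.

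In this paper we show that, under the assumptions of Section 2, the least dimension of the discontinuity set of a uniformly stabilizing law is exactly $n-r$, where $n$ is the state dimension and $r$ is the constant rank of the input matrix. The formula holds for each individual system, with or without drift, and involves no further invariant of the manifold. To our knowledge, both the lower bound and the construction are new. We then show that MPC, with a terminal set of the kind designed in [3] and no other state constraints, cannot attain this dimension if $r\geq2$ and the manifold is not simply connected.

Section 2 states the main result and proves the lower bound. Section 3 builds the control law behind the upper bound, whose proof is completed in the appendix. Section 4 treats MPC, Section 5 applies the results to attitude control, and Section 6 concludes.

### 1.1. Notation

Manifolds are smooth, connected and without boundary, and carry a Riemannian distance $d$. We write $d_e(x)=d(x,x_e)$, where $x_e$ is the target. The set of points at which a map $\kappa$ is discontinuous is $D(\kappa)$. A map is *essential* if it is not homotopic to a constant. Hausdorff measure and dimension are denoted by $\mathcal H^a$ and $\dim$. Locally Lipschitz maps preserve $\mathcal H^a$-null sets, and
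$$\mathcal H^a(D)=0\quad\Longrightarrow\quad\mathcal H^{a+b}(D\times\mathbb R^b)=0. \tag{1}$$
Indeed, the product of a set of diameter at most $\delta\le1$ with $[0,1]^b$ is covered by $O(\delta^{-b})$ sets of diameter $O(\delta)$.

## 2. Discontinuous control laws on manifolds

Let $M$ be a compact manifold of dimension $n\ge1$, and let $U\subset\mathbb R^m$ be compact and convex with $0\in\operatorname{int}U$. Consider
$$x_{k+1}=f(x_k,u_k),\qquad x_k\in M,\quad u_k\in U, \tag{2}$$
where $f$ is $C^1$ on a neighborhood of $M\times U$ and $f(x_e,0)=x_e$. The unforced map is $f_0=f(\cdot,0)$.

A control law $\kappa:M\to U$ has closed-loop map $f_\kappa(x)=f(x,\kappa(x))$. We call $\kappa$ *stabilizing* if $x_e$ is Lyapunov stable for $f_\kappa$ and
$$\sup_{x\in M}d_e(f_\kappa^k(x))\to0\quad\text{as }k\to\infty.$$
Thus stabilization always means uniform global asymptotic stabilization. We use the following assumptions.

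**(A1)** The map $f_0$ is a homotopy equivalence.

**(A2)** The derivative $\partial f/\partial u$ has constant rank $r\ge1$ on a neighborhood of $M\times U$.

**(A3)** Every state can be steered asymptotically to $x_e$. For each $\varepsilon>0$, all states sufficiently close to $x_e$ can be so steered within $\{d_e<\varepsilon\}$.

Assumption (A1) covers maps homotopic to the identity, as in [3], and also all diffeomorphisms. Assumption (A3) is asymptotic controllability, which is necessary for a stabilizing law to exist.

**Theorem 1.**

*(i) Under (A1) and (A2), every stabilizing law satisfies $\mathcal H^{n-r}(D(\kappa))>0$.*

*(ii) Under (A2) and (A3), some stabilizing law is continuous outside a compact set of dimension at most $n-r$.*

*Hence, under (A1)–(A3),*
$$\min_{\kappa\ \mathrm{stabilizing}}\dim D(\kappa)=n-r.$$

**Remark 1.** Some restriction on $U$, such as convexity, is needed both here and in Theorem 5 of [3]. For $M=U=\mathrm{SO}(3)$ and $f(x,u)=xu$, the input $I_3$ gives the identity map, yet the smooth law $\kappa(x)=x^{-1}$ reaches $I_3$ in one step.

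*Proof of Theorem 1(i).* Let $D=D(\kappa)$ and suppose that $\mathcal H^{n-r}(D)=0$.

We first show that $f(D\times U)$ has measure zero. Near any point of $M\times U$, split the coordinates of the successor state as $(y',y'')$ and the input as $(u',u'')$, so that $\partial y'/\partial u'$ is an invertible $r\times r$ matrix. Then $(x,y',u'')$ are $C^1$ coordinates on a small box. By (A2), $f$ does not depend on $u''$ in these coordinates. So $f(D\times U)$ is covered by finitely many $C^1$ images of subsets of $D\times\mathbb R^r$, and (1) applies.

Now let $O\subset M$ be open and nonempty, and choose $y\in O\setminus f(D\times U)$. The set
$$K=\{x\in M: f(x,u)=y\text{ for some }u\in U\}$$
is compact and disjoint from $D$. By the Tietze theorem, followed by projection onto $U$, the restriction $\kappa|_K$ extends to a continuous map $\tilde\kappa:M\to U$.

The maps $x\mapsto f(x,t\tilde\kappa(x))$, $t\in[0,1]$, form a homotopy from $f_0$ to $f_{\tilde\kappa}$. By (A1), $f_{\tilde\kappa}$ has degree 1 modulo 2 and is therefore onto. Take $x$ with $f_{\tilde\kappa}(x)=y$. Then $x\in K$, so $f_\kappa(x)=y$ and $f_\kappa$ is continuous at $x$.

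Thus the preimage under $f_\kappa$ of any nonempty open set contains a nonempty open set. By induction, $f_\kappa^k(M)$ is dense for every $k$, and $\kappa$ is not stabilizing. ∎

Part (ii) is proved in the appendix. For fully actuated systems without drift, the discontinuity set can be reduced to a single point. The proof uses a Morse gradient flow, as does the hybrid controller of [12]. The idea of gathering critical points in one ball comes from critical point theory [13].

**Proposition 2.** *If $f_0$ is the identity and (A2) holds with $r=n$, then some stabilizing law has exactly one point of discontinuity.*

*Proof.* Restrict the input at $x$ to the orthogonal complement of $\ker\frac{\partial f}{\partial u}(x,0)$. The inverse function theorem with parameters gives $\varepsilon>0$ and a continuous map $v(x,y)\in U$, defined for $d(x,y)\le\varepsilon$, with $f(x,v(x,y))=y$. It therefore suffices to construct a suitable closed-loop map $g$ that moves no point by more than $\varepsilon$.

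Take a Morse function $\Phi$ with a minimum at $x_e$. Take a smooth closed ball $A\subset M\setminus\{x_e\}$ whose interior contains all the other critical points. Let $q:M\to M$ be a continuous map that is the identity near $x_e$, collapses $A$ to a point $p$, and maps $M\setminus A$ homeomorphically onto $M\setminus\{p\}$. Let $\phi$ be the time-$t$ map of $-\nabla\Phi$, with $t>0$ so small that $d(q(\phi(x)),q(x))\le\varepsilon$ for all $x$.

The boundary of the basin of $x_e$ is nonempty, compact and invariant under the flow. It therefore contains a critical point, which lies in $\operatorname{int}A$. So some $\phi$-orbit converging to $x_e$ meets $A$. Let $a$ be its last point in $A$, and define
$$g(q(x))=q(\phi(x))\quad(x\notin A),\qquad g(p)=q(\phi(a)).$$
This map is continuous except possibly at $p$, and it agrees with $\phi$ near $x_e$.

Let $O$ be an arbitrarily small forward-invariant open neighborhood of $x_e$. Outside $O\cup\operatorname{int}A$, the function $\Phi-\Phi\circ\phi$ has a positive lower bound. So every $g$-orbit reaches $O$ or $p$ in a bounded number of steps. The orbit of $p$ converges to $x_e$, so $\kappa(x)=v(x,g(x))$ is stabilizing. By Theorem 1(i), it is discontinuous at $p$. ∎

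## 3. Rounding control law

In this section we assume (A2). We construct a compact set $Z$ of dimension at most $n-r$ and a continuous law on its complement that brings every state into $Z$ within $r$ steps. The law rounds $r$ scalar outputs of the successor state to prescribed values. Rounding cannot be done continuously everywhere, so some outputs are rounded only partially. We arrange that the number of exactly rounded outputs grows at each step. This is analogous to the successive projections onto skeleta of Federer and Fleming [14].

**Outputs.** For a smooth $\eta:M\to\mathbb R$, let $b_\eta(x)\in\mathbb R^m$ be the gradient of $u\mapsto\eta(f(x,u))$ at $u=0$. It is continuous in $x$. As $\eta$ varies, it ranges over the $r$-dimensional row space of $\frac{\partial f}{\partial u}(x,0)$.

We choose finite families $\mathcal K_1,\dots,\mathcal K_r$ of pairs $(K,\eta)$, with $K\subset M$ compact, that have two properties.

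- In each family, the interiors of the sets $K$ cover $M$.
- If $(K_i,\eta_i)\in\mathcal K_i$ and $x\in K_1\cap\dots\cap K_r$, then $b_{\eta_1}(x),\dots,b_{\eta_r}(x)$ are linearly independent.

A selection of pairs as in the second property is called *admissible at $x$*.

The families are built by induction. Suppose that the first $i-1$ have the corresponding properties, and fix $\bar x\in M$. Their selections admissible at $\bar x$ span finitely many proper subspaces of the row space. Choose $\eta$ with $b_\eta(\bar x)$ outside all of them. Choose a compact neighborhood $K$ of $\bar x$ on which these independence relations persist, and which misses every earlier set not containing $\bar x$. A finite subcover by the interiors of such neighborhoods gives $\mathcal K_i$.

**Partial rounding.** Given a selection admissible at $x$, weights $\lambda\in[0,1]^r$ and $w\in\mathbb R^r$, consider the equations
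$$\lambda_i\big[\eta_i(f(x,u))-\eta_i(f_0(x))\big]+(1-\lambda_i)p_i=w_i,\qquad u=\sum_{l=1}^r p_l\,b_{\eta_l}(x), \tag{3}$$
for $i=1,\dots,r$, in the unknown $p\in\mathbb R^r$.

The left side vanishes at $p=0$. Its Jacobian there is $\Lambda\Gamma+I_r-\Lambda$, where $\Lambda=\operatorname{diag}\lambda$ and $\Gamma$ is the positive definite Gram matrix of the vectors $b_{\eta_i}(x)$. This Jacobian is invertible. Indeed, a vector $p$ in its kernel satisfies $p_i(\Gamma p)_i\le0$ for every $i$, so $p^{\mathrm T}\Gamma p\le0$ and $p=0$.

There are finitely many selections, and for each of them $(x,\lambda)$ ranges over a compact set. The inverse function theorem with parameters therefore gives $\varepsilon,\delta>0$ such that, for $\|w\|_\infty\le\delta$, system (3) has exactly one solution with $\|p\|\le\varepsilon$. This solution is continuous in $(x,\lambda,w)$, is bounded by a constant multiple of $\|w\|_\infty$, and gives $u\in U$. Since $f$ is Lipschitz and $f(x_e,0)=x_e$, there is $C\ge1$ with
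$$d_e(f(x,u))\le C\,d_e(x)\quad\text{whenever}\quad\|w\|_\infty\le\min\{\delta,d_e(x)\}. \tag{4}$$

If $\lambda_i=w_i=0$, the $i$-th equation reads $p_i=0$. By uniqueness, *the input does not depend on which admissible pairs are selected at such indices.*

**Walls and target values.** For each $i$, cover $M\setminus\{x_e\}$ by a sequence of small closed geodesic balls $P\subset M\setminus\{x_e\}$. Attach to each ball a pair $(K_P,\eta_P)\in\mathcal K_i$ and a number $c_P$ such that
$$P\subset K_P,\qquad |c_P-\eta_P(f_0(x))|<\min\{\delta,d_e(x)\}\quad\text{for all }x\in P. \tag{5}$$
Every sufficiently small ball about a point other than $x_e$ admits such data. Take radii at most half the distance from the center to $x_e$, and finitely many centers in each dyadic shell about $x_e$. In this way we arrange that the balls of half the radius still cover $M\setminus\{x_e\}$, and that only finitely many balls meet $\{d_e\ge\varrho\}$ for each $\varrho>0$.

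These properties survive a slight decrease of each radius and a slight change of each $c_P$. List all these parameters, for all $i$, in one sequence. By Sard's theorem we can adjust them in turn, so that each sphere $\partial P$ and each level set $\{\eta_P=c_P\}$ is a smooth, possibly empty, hypersurface transverse to all intersections of the earlier ones. Any $r$ of the hypersurfaces then meet in a possibly empty submanifold of dimension $n-r$.

Taking unions over the $i$-th sequence of balls, define
$$W_i=\{x_e\}\cup\bigcup_P\partial P,\qquad Y_i=\{x_e\}\cup\bigcup_P\Big\{y:\eta_P(y)=c_P,\ d_e(y)\le C\max_P d_e\Big\}.$$
These sets are compact, because their pieces are compact and accumulate only at $x_e$. Let $Z$ be the set of points that belong to at least $r$ of the $2r$ sets $W_1,\dots,W_r,Y_1,\dots,Y_r$.

**The law.** Let $\rho(x)$ be the $r$-th smallest of the $2r$ distances from $x$ to these sets. The function $\rho$ is continuous and vanishes exactly on $Z$. For $x\notin Z$, let $P_i=P_i(x)$ be the first ball of the $i$-th sequence that contains $x$, and put
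$$\lambda_i=\min\Big\{1,\frac{d(x,W_i)}{\rho(x)}\Big\},\qquad w_i=\lambda_i\big[c_{P_i}-\eta_{P_i}(f_0(x))\big]. \tag{6}$$
Define $\nu(x)$ to be the input given by (3) for the selection $(K_{P_i},\eta_{P_i})$, $i=1,\dots,r$.

**Proposition 3.** *The set $Z$ is compact, contains $x_e$, and has dimension at most $n-r$. The law $\nu:M\setminus Z\to U$ is continuous and satisfies $d_e(f_\nu(x))\le Cd_e(x)$. Each of its trajectories reaches $Z$ in at most $r$ steps.*

*Proof.* The set $Z$ is a finite union of intersections of compact sets containing $x_e$. Apart from $x_e$, it lies in countably many submanifolds of dimension $n-r$. The growth bound follows from (4)–(6).

To prove continuity, let $x_l\to\bar x\notin Z$. Every subsequence has a further subsequence along which all the balls $P_i(x_l)$ are constant. These closed balls contain $\bar x$, and along that subsequence $\nu(x_l)$ tends to the input computed from them at $\bar x$. The function $P_i(\cdot)$ is locally constant outside $W_i$. So the $i$-th of these balls can differ from $P_i(\bar x)$ only if $\bar x\in W_i$, in which case $\lambda_i=w_i=0$ at $\bar x$. The limit is therefore $\nu(\bar x)$.

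Finally, suppose that $x\notin Z$ belongs to exactly $s$ of the sets $Y_i$. At most $r-1$ of the $2r$ distances are strictly less than $\rho(x)$, and $s$ of those are the zero distances to these sets. So $d(x,W_i)<\rho(x)$ for at most $r-1-s$ indices, and $\lambda_i=1$ for at least $s+1$ indices.

For each such index, (3) and (6) give $\eta_{P_i}(f_\nu(x))=c_{P_i}$. Together with the growth bound, this yields $f_\nu(x)\in Y_i$. The number of sets $Y_i$ containing the state thus increases at every step taken outside $Z$, and a state that lies in all $r$ of them belongs to $Z$. ∎

## 4. Discontinuities of the MPC law

We now show that MPC is subject to a second bound, which depends on the homotopy groups of $M$. In Theorem 4, $M$ need not be compact.

Following [3], but with no state constraint other than the terminal one, let $N\ge1$ and
$$V(x)=\min\Big\{F(x_N)+\sum_{k=0}^{N-1}L(x_k,u_k):\ x_0=x,\ \text{(2) holds},\ x_N\in\mathcal X_T\Big\}. \tag{7}$$
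Here $L$ and $F$ are continuous, $F\ge0$, $F(x_e)=0$, and $L(x,u)\ge\gamma(d_e(x))$ for a class $\mathcal K$ function $\gamma$. The terminal set $\mathcal X_T$ is a compact neighborhood of $x_e$. A local law $\kappa_T:\mathcal X_T\to U$ satisfies
$$f(x,\kappa_T(x))\in\operatorname{int}\mathcal X_T,\qquad F(f(x,\kappa_T(x)))-F(x)\le-L(x,\kappa_T(x)). \tag{8}$$
The first condition follows from the second when $\mathcal X_T=\{F\le c\}$ with $c>0$, as in the design of [3].

Let $\mathcal D_N$ be the set of states at which (7) is feasible. An *MPC law* assigns to each $x\in\mathcal D_N$ the first input of some minimizer. Ties may be broken arbitrarily.

**Theorem 4.** *Assume (A1) and (8), and let $1\le j\le n$. If some essential map $S^j\to M$ has its image in $\operatorname{int}\mathcal D_N$, then every MPC law satisfies $\mathcal H^{n-j}(D(\kappa))>0$.*

**Corollary 5.** *Let $M$ be compact, and let $j$ be the least positive integer with $\pi_j(M)\ne0$. Assume (A1), (A2), (8) and $\mathcal D_N=M$. Then every MPC law is stabilizing and satisfies*
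$$\dim D(\kappa)\ge n-\min\{r,j\}.$$

The proof combines the classical minimax principle with the shifted-sequence argument used to establish inherent robustness of MPC [15]. It does not require $V$ to be continuous.

*Proof of Theorem 4.* We have $V\ge\gamma\circ d_e$, and applying $\kappa_T$ shows that $V\le F$ on $\mathcal X_T$. Let $O_c$ be the interior of $\{x\in\mathcal D_N:V(x)<c\}$.

Drop the first input of the minimizer chosen at $x$, and append the local law. By (8), the resulting sequence takes $f_\kappa(x)$ into $\operatorname{int}\mathcal X_T$ at a cost of at most $V(x)-\gamma(d_e(x))$. The same inputs are feasible at nearby states, with nearly the same cost. Hence
$$f_\kappa(x)\in O_c\quad\text{whenever}\quad c>V(x)-\gamma(d_e(x)). \tag{9}$$

Let $c^*$ be the infimum of those $c$ for which $O_c$ contains the image of an essential map $S^j\to M$. It is finite, because $V$ is bounded on compact subsets of $\mathcal D_N$. It is positive, because $O_c$ lies in a coordinate ball for small $c$. Choose $\varrho>0$ with $V\le c^*/2$ on $\{d_e<\varrho\}$, and then $\varepsilon>0$ with $4\varepsilon<\min\{c^*,\gamma(\varrho)\}$. Take a smooth essential map $s:S^j\to M$ with image in $O_{c^*+\varepsilon}$.

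Suppose that $\mathcal H^{n-j}(D(\kappa))=0$. Embed $M$ in some $\mathbb R^q$, and let $\pi$ be the projection of a tubular neighborhood onto $M$. For small $a\in\mathbb R^q$, the map $\pi\circ(s+a)$ meets $D(\kappa)$ only if
$$a\in\{z-s(t):z\in\pi^{-1}(D(\kappa)),\ t\in S^j\}.$$
Locally, $\pi^{-1}(D(\kappa))\times S^j$ is a subset of $D(\kappa)\times\mathbb R^{q-n+j}$. By (1), the displayed set has measure zero in $\mathbb R^q$. We may therefore assume that $s$ avoids $D(\kappa)$.

Then $f_\kappa\circ s$ is continuous. Scaling the input to zero deforms it to $f_0\circ s$, so it is essential by (A1). Every $x\in s(S^j)$ satisfies
$$V(x)-\gamma(d_e(x))\le\max\{c^*/2,\ c^*+\varepsilon-\gamma(\varrho)\}<c^*-\varepsilon.$$
By (9), the image of $f_\kappa\circ s$ lies in $O_{c^*-\varepsilon}$. This contradicts the definition of $c^*$. ∎

*Proof of Corollary 5.* The function $V$ is bounded, tends to zero at $x_e$, and satisfies $V\ge\gamma\circ d_e$ and $V\circ f_\kappa\le V-\gamma\circ d_e$. So each set $\{V<c\}$ is a forward-invariant neighborhood of $x_e$ that all trajectories enter in bounded time, and these sets shrink to $x_e$ as $c\to0$. Thus $\kappa$ is stabilizing. Since $j\le n$ by the Hurewicz theorem, Theorems 1(i) and 4 give the bound. ∎

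**Remark 2.** On a compact manifold, the proof of Theorem 4 applies to any law that has a continuous Lyapunov function, that is, a continuous $V\ge0$ with $V(x_e)=0$ and $V\circ f_\kappa\le V-\gamma\circ d_e$. When (A1) holds and $j<r$, no law of the least dimension $n-r$ has such a function. The laws of Theorem 1(ii) and Proposition 2 rely on landing exactly on thin sets, and we claim no robustness for them.

By Poincaré duality, the integer $j$ in Corollary 5 satisfies $j\le n/2$ or $j=n$. The exponent in Theorem 4 is optimal in all these cases.

**Proposition 6.** *If $1\le j\le n/2$ or $j=n$, there is an MPC law satisfying the hypotheses of Corollary 5, with these values of $n$ and $j$ and with $r=n$, for which $\dim D(\kappa)=n-j$.*

*Proof.* On the unit sphere $S^l\subset\mathbb R^{l+1}$, let $U$ be the closed unit ball and set
$$f(x,u)=\frac{x+v}{\|x+v\|},\qquad v=u-(x^{\mathrm T}u)x.$$
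Take $N=1$, $\mathcal X_T=S^l$, $F(x)=1-x_e^{\mathrm T}x$ and $L=\varepsilon F+\|u\|^2/4$. Let $\theta$ be the angle between $x$ and $x_e$.

For $\theta=0$, the unique minimizer is $u=0$. For $0<\theta<\pi$, a minimizer is tangent to the sphere, points along the shortest arc to $x_e$, and has length $\tan t$, where $t\in[0,\pi/4]$ minimizes
$$J_\theta(t)=\tfrac14\tan^2t+1-\cos(\theta-t).$$
The function
$$J_\theta'(t)/\sin t=\tfrac12\sec^3t-\sin\theta\cot t+\cos\theta$$
increases strictly from $-\infty$. So the minimizer is unique and $\min J_\theta<J_\theta(0)=F(x)$. The same strict inequality holds at $\theta=\pi$, where $J_\pi(t)=2-t^2/4+O(t^4)$.

Taking $t=\theta$ shows that the ratio $\min J_\theta/F(x)$ has upper limit at most $1/2$ as $\theta\to0$. By continuity, the ratio is at most $1-\varepsilon$ on $(0,\pi]$ for some $\varepsilon>0$. With this $\varepsilon$, the minimizer itself satisfies (8). By uniqueness, the MPC law is continuous except at $-x_e$. This settles $j=n$.

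For $j\le n/2$, take the product of two such systems on $S^j\times S^{n-j}$ and add their costs. The discontinuities lie in the union of two spheres, of dimensions $j$ and $n-j$. Theorem 4 gives equality. ∎

## 5. Application to attitude control on SO(3)

Let $R_k\in\mathrm{SO}(3)$ be the attitude, $h$ the sampling period, and $a^\times$ the skew-symmetric matrix of $a\in\mathbb R^3$. MPC laws are those of Section 4. A full turn about a fixed axis is an essential loop, so Theorem 4 applies with $j=1$.

### 5.1. Rate control

Consider $R_{k+1}=R_k\exp(h\omega_k^\times)$, where $\omega_k$ lies in a ball of radius less than $\pi/h$ about the origin. Here $f_0$ is the identity and $n=r=3$. By Proposition 2, one point of discontinuity suffices, however small the ball. By Theorem 4, every globally feasible MPC law has $\mathcal H^2(D(\kappa))>0$.

If $\omega_k$ is confined to a plane through the origin, then $r=2$. By Chow's theorem, every rotation is a finite product of rotations about two fixed axes in that plane, with small total angle if the rotation is near $I_3$. Hence (A3) holds, and the least dimension of the discontinuity set is 1.

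### 5.2. Torque control

A globally defined model of a body with isotropic inertia is
$$R_{k+1}=R_kG_k,\qquad G_{k+1}=G_k\exp(h^2\tau_k^\times)$$
on $\mathrm{SO}(3)\times\mathrm{SO}(3)$, with the torque $\tau_k$ in a small ball about the origin. The unforced map is a diffeomorphism, $n=6$ and $r=3$.

To verify (A3), first bring $G$ to $I_3$. The inputs $\tau,-\tau$ then move $(R,I_3)$ to $(R\exp(h^2\tau^\times),I_3)$, and finitely many such moves reach the target. States near the target reach it in two small steps, with $G_1=(R_0G_0)^{-1}$ and $G_2=I_3$. The least dimension of the discontinuity set is therefore 3, whereas it is at least 5 for globally feasible MPC.

The variational integrator used in [3] is not defined on a closed manifold, so Theorem 1 does not cover it. Theorem 4 does. Let $J$ be its inertia matrix, assumed positive definite, and let $G(\Pi)$ be the solution near $I_3$ of $GJ-JG^{\mathrm T}=\Pi^\times$. This solution is smooth on some ball $\|\Pi\|\le\Pi_{\max}$, and the integrator reads
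$$R_{k+1}=R_kG(\Pi_k),\qquad \Pi_{k+1}=G(\Pi_k)^{\mathrm T}\Pi_k+h^2\tau_k.$$
Extend $G$ smoothly to $\mathbb R^3$. Replacing $G(\Pi)$ by $G(t\Pi)$ deforms the unforced map on $\mathrm{SO}(3)\times\mathbb R^3$ to the identity, so (A1) holds.

Suppose that $\|\tau_k\|\le\tau_{\max}$, that $\|\Pi\|\le\Pi_T$ on $\mathcal X_T$, and that $\Pi_T+Nh^2\tau_{\max}<\Pi_{\max}$. Since $\|\Pi\|$ changes by at most $h^2\tau_{\max}$ per step, no feasible prediction uses the extension. If all states sufficiently near rest are feasible, Theorem 4 gives $\mathcal H^5(D(\kappa))>0$. Under these conditions, no choice of weights satisfying (8) reduces the discontinuity set below the dimension of a hypersurface.

## 6. Conclusion

For asymptotically controllable systems on a closed $n$-manifold, with convex inputs, constant input rank $r$ and an unforced map that is a homotopy equivalence, uniform global stabilization requires a discontinuity set of dimension $n-r$ and no more. Under the terminal conditions of Section 4, globally feasible MPC also requires dimension at least $n-j$, where $\pi_j$ is the first nontrivial homotopy group.

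The first bound is attained for every such system. The second was shown to be attained for particular fully actuated systems. We have not determined the least dimension that MPC can achieve for an arbitrary given system, nor treated varying input rank or state constraints along the horizon.

## Appendix A. Proof of Theorem 1(ii)

We need a stabilizing law with few values. The following construction is of a standard kind (compare [7]).

**Lemma 7.** *Under (A3), there is a stabilizing law $\sigma$ that takes only finitely many values outside each neighborhood of $x_e$.*

*Proof.* Choose nested open balls $B_l$ about $x_e$, with $B_0=B_1=M$ and radii tending to zero, such that for $l\ge1$ every point of $\operatorname{cl}B_l$ can be steered asymptotically to $x_e$ within $B_{l-1}$.

A finite input sequence that takes a state into $B_{l+1}$ within $B_{l-1}$ does the same for nearby states. By compactness, a finite set $A_l\subset U$ and a bound $N_l$ on the length suffice for all of $\operatorname{cl}B_l$. Let $Q_l$ be the set of all states that can be taken into $B_{l+1}$ within $B_{l-1}$, in at most $N_l$ steps, using inputs from $A_l$. Then
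$$B_l\subset Q_l\subset B_{l-1}.$$

For $x\ne x_e$, let $l(x)$ be the largest $l$ with $x\in Q_l$. Then $x\notin B_{l(x)+1}$. Let $\sigma(x)$ be the first input of a shortest sequence showing that $x\in Q_{l(x)}$. Put $\sigma(x_e)=0$ and $l(x_e)=\infty$.

Along a trajectory of $f_\sigma$, the level $l(x)$ never decreases, and it leaves any finite value $l$ within $N_l$ steps. Trajectories starting in $B_l$ therefore stay in $B_{l-1}$, and all trajectories lie in $B_l$ from time $N_1+\dots+N_l$ onward. Outside $B_l$, the values of $\sigma$ belong to $A_1\cup\dots\cup A_l$. ∎

*Proof of Theorem 1(ii).* Take $Z$ and $\nu$ from Proposition 3 and $\sigma$ from Lemma 7. Define
$$E=\bigcup_{k\ge0}f_\sigma^k(Z),\qquad \kappa(x)=\begin{cases}\sigma(x),&x\in E,\\ \nu(x),&x\notin E.\end{cases}$$
Every trajectory enters $E$ within $r$ steps, during which $d_e$ grows by a factor of at most $C^r$. From then on it stays in $E$ and follows $\sigma$. Hence $\kappa$ is stabilizing. It is continuous outside the compact set $\operatorname{cl}E$, whose dimension remains to be bounded.

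Fix $\varrho>0$. Since $\sigma$ is stabilizing, there is a time $T$ from which all its trajectories lie in $\{d_e<\varrho\}$. There is also $\varrho'>0$ such that its trajectories starting in $\{d_e<\varrho'\}$ never leave $\{d_e<\varrho\}$. So a point of $E\cap\{d_e\ge\varrho\}$ is reached from $Z$ in fewer than $T$ steps, with inputs from the finite set $\sigma(\{d_e\ge\varrho'\})$.

It follows that $E\cap\{d_e\ge\varrho\}$ lies in a finite union $\Sigma_\varrho$ of $C^1$ images of $Z$. The set $\Sigma_\varrho$ is compact and has dimension at most $n-r$. Therefore
$$\operatorname{cl}E\subset\{x_e\}\cup\bigcup_{l\ge1}\Sigma_{1/l},$$
and $\dim\operatorname{cl}E\le n-r$. ∎
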